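# Shortest Association Rules and Vertex Covers: A Short Proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Nguyen stated that, for every fixed confidence threshold $c\in(0,1]$, it is NP-hard to find a shortest $c$-representative association rule from a given table and template. We prove this by a single count. Our table has one row of ones and $\lceil 1/c\rceil$ copies of a row for each edge of a graph. A rule then reaches confidence $c$ exactly when its premise is a vertex cover. The proof needs no auxiliary attribute, case analysis or exchange argument, and it treats all thresholds at once. It also gives a logarithmic lower bound on polynomial-time approximation, unless P = NP.

## 1 Introduction

Association rules [1] are usually generated in two stages. First one finds a template, that is, a conjunction of conditions satisfied by many objects. Then one splits it into a premise and a consequent so that the resulting rule has confidence at least $c$. The main theorem of Nguyen and Nguyen [9, Theorem 2] says that finding a split with the shortest premise is NP-hard for every fixed $c\in(0,1]$.

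Their proof starts from Vertex Cover and represents each edge by a row with zeros at its two ends. It adds $\lceil c/(1-c)\rceil$ rows of ones, so that a rule should tolerate exactly one counterexample. An extra row and an extra attribute are introduced to absorb this counterexample. A case analysis and an exchange of descriptors then recover a cover from an optimal rule. As printed, the construction is undefined for $c=1$, and it can tolerate too many counterexamples when $c\le 1/3$ (see Section 3.1).

We keep their encoding of edges but repeat the counterexamples instead of the rows of ones. One uncovered edge then already brings the confidence below $c$. There is no tolerance to calibrate or absorb, and the admissible premises are exactly the vertex covers.

The ingredients are not new. The link between exact rules and covering problems goes back at least to discernibility matrices [11], and it reappears in rule-based explanations [5]. Repeating rows to make a violation too expensive is a standard device. Bessiere, Belaid and Lazaar [4] use it at confidence $1/2$ for rules with a prescribed item in the consequent. Angiulli, Ianni and Palopoli [3] use duplicated edge rows for other rule induction problems. Further hardness results concern approximate reducts and association rules [10], partial association rules [8], and relative keys [2]. The full texts of these last three works were not available to us, so our detailed comparison is with [9]. What we contribute is the shorter argument, valid on the whole interval $(0,1]$.

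Section 2 fixes the notation. Section 3 contains the proof, an example and two consequences. Section 4 adds a short verification of the other principal result of [9], the correspondence between rules and $\alpha$-reducts.

## 2 Basic notions

### 2.1 Tables and templates

An *information table* $\mathbb A=(U,A)$ consists of a finite nonempty set $U$ of objects and a finite nonempty set $A$ of attributes, each of which is a function on $U$. As in [9], different objects may have identical rows.

A *descriptor* is a condition $(a=v)$, where $a\in A$ and $v$ is a value. A *template* $T$ is a conjunction of descriptors, and $DESC(T)$ is the set of these descriptors. We identify a set $P$ of descriptors with its conjunction and write $support(P)$ for the number of objects satisfying it. Every object satisfies the empty conjunction.

### 2.2 Representative association rules

Let $support(T)\ge1$. Each $P\subseteq DESC(T)$ determines a rule

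$$R_P:\quad P\Rightarrow DESC(T)\setminus P,\qquad confidence(R_P)=\frac{support(T)}{support(P)}.$$

The *length* of $R_P$ is $|P|$. The rule is *$c$-representative* if $P$ is inclusion-minimal among the subsets of $DESC(T)$ giving confidence at least $c$. For a fixed $c$ we study the following problem.

> **Optimal $c$-Association Rules Problem.** Given a table $\mathbb A$ and a template $T$, find a $c$-representative rule from $T$ of minimum length.

### 2.3 Vertex covers

A *vertex cover* of a graph $G=(V,E)$ is a set $W\subseteq V$ meeting every edge. Deciding whether a given graph has a vertex cover of at most a given size is NP-complete [7]. This is the only outside result used for Theorem 1.

## 3 From vertex covers to optimal association rules

**Theorem 1.** *For every fixed real $c\in(0,1]$, the Optimal $c$-Association Rules Problem is NP-hard, even for tables with entries in $\{0,1\}$.*

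*Proof.* Fix an integer $r\ge 1/c$. Given a graph $G=(V,E)$, form a table with an attribute $a_v$ for each $v\in V$ and with the following objects:

- one object whose entries are all $1$;
- for each edge $e$, exactly $r$ objects with $a_v=0$ for $v\in e$ and $a_v=1$ for $v\notin e$.

Since $r$ is a constant, this takes polynomial time. Let $T=\bigwedge_{v\in V}(a_v=1)$. The possible premises are the sets $P_W=\{(a_v=1):v\in W\}$ with $W\subseteq V$.

An object belonging to an edge $e$ satisfies $P_W$ exactly when $e\cap W=\emptyset$. Only the first object satisfies $T$. Hence, if $q(W)$ is the number of edges disjoint from $W$,

$$confidence(R_{P_W})=\frac{1}{1+r\,q(W)}.\tag{1}$$

This equals $1$ if $W$ is a vertex cover, and otherwise it is less than $1/r\le c$. So the $c$-representative rules correspond exactly to the inclusion-minimal vertex covers. Since $|P_W|=|W|$, a shortest such rule gives a minimum vertex cover. $\square$

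The reduction depends on $c$ only through the integer $r$, so $c$ may be irrational. The theorem also survives the following changes of convention.

1. *Both sides of a rule must be nonempty.* We may assume that $G$ has an edge, so the empty set is not a cover. Deleting any one vertex from $V$ leaves a cover, so $V$ is not a minimal cover. All representative rules above therefore have two nonempty sides.
2. *The template must be maximal among those with support at least a fixed integer $s\ge1$.* Replace every object by $s$ copies. Then $support(T)=s$ and (1) is unchanged. The template is maximal because it already fixes every attribute.
3. *Rows must be distinct.* Add binary attributes encoding the row number, and leave them out of $T$.

### 3.1 An example

Let $c=1/2$ and $r=2$, and let $G$ be the path with edges $e=\{1,2\}$ and $f=\{2,3\}$. The construction gives this table.

| object | $a_1$ | $a_2$ | $a_3$ |
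|---|---|---|---|
| row of ones | 1 | 1 | 1 |
| $e$, first copy | 0 | 0 | 1 |
| $e$, second copy | 0 | 0 | 1 |
| $f$, first copy | 1 | 0 | 0 |
| $f$, second copy | 1 | 0 | 0 |

The sets $\emptyset$, $\{1\}$ and $\{3\}$ give confidences $1/5$, $1/3$ and $1/3$. Every other set is a cover and gives confidence $1$. The representative rules come from the minimal covers $\{2\}$ and $\{1,3\}$, and the shorter one is

$$(a_2=1)\Rightarrow(a_1=1)\wedge(a_3=1).$$

For comparison, apply the construction of [9] with $c=1/3$ to a graph consisting of two disjoint edges. It produces four objects: a row of ones, the extra row, and two edge rows. Any single vertex descriptor is satisfied by three of them, so it gives confidence $1/3$. Yet no single vertex covers the graph. Formula (1) rules out this behaviour for every $c$.

### 3.2 Two consequences

Theorem 3 of [9] says that listing all representative rules is at least as hard as finding a shortest one, since a shortest one can be read off the list. Our construction also gives an unconditional bound.

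**Corollary 2.** *For every fixed $c\in(0,1]$, no algorithm lists all $c$-representative rules from a given table and template in time polynomial in the input size.*

*Proof.* A graph consisting of $m$ disjoint edges has $2^m$ minimal covers. Its table has $2m$ attributes and $rm+1$ objects. $\square$

The next consequence uses a theorem of Dinur and Steurer [6]: for every $\delta\in(0,1)$, it is NP-hard to approximate Set Cover on a ground set of $m$ elements within a factor $(1-\delta)\ln m$.

**Corollary 3.** *Fix $c\in(0,1]$ and $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the Optimal $c$-Association Rules Problem within a factor $(1-\varepsilon)\ln|U|$ on all tables with sufficiently many objects.*

*Proof.* Formula (1) uses only that the edges are nonempty subsets of $V$. Given a Set Cover instance with $m$ elements, each lying in some set, let $V$ be its family of sets. For each element, take as an edge the collection of sets containing it. By (1), rules of confidence at least $c$ correspond to set covers, and length equals size. Here $|U|=rm+1$, and

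$$(1-\varepsilon)\ln(rm+1)\le(1-\varepsilon/2)\ln m$$

for large $m$. Instances with bounded $m$ can be solved exactly in polynomial time. Now apply [6] with $\delta=\varepsilon/2$. $\square$

## 4 Optimal association rules and $\alpha$-reducts

This section is independent of Section 3. It condenses the argument for Theorems 4 and 5 of [9], and we claim no new idea in it.

The decision table $\mathbb A|_T$ has the objects of $\mathbb A$ and one binary attribute for each descriptor of $T$, recording whether that descriptor is satisfied. Its decision records whether $T$ is satisfied. For each pair of objects with different decisions, the *discernibility matrix* lists the attributes on which they differ.

Let $disc(P)$ be the fraction of nonempty entries of this matrix that meet $P$, counted with multiplicity. An *$\alpha$-reduct* is an inclusion-minimal $P$ with $disc(P)\ge\alpha$. The $1$-reducts are the ordinary reducts.

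**Theorem 4** (Nguyen and Nguyen). *Let $c\in(0,1]$, $n=|U|$ and $s=support(T)$, with $0<s<n$. Then $R_P$ is $c$-representative if and only if $P$ is an $\alpha$-reduct of $\mathbb A|_T$, where*

$$\alpha=\max\left\{0,\ \frac{n-s/c}{n-s}\right\}.$$

*In particular, $c=1$ gives $\alpha=1$.*

*Proof.* Suppose that $u$ satisfies $T$ and $u'$ does not. Their entry is the nonempty set of descriptors that $u'$ fails, so it meets $P$ exactly when $u'$ fails $P$. There are $n-s$ choices of $u'$, and $n-support(P)$ of them fail $P$. Therefore

$$disc(P)=\frac{n-support(P)}{n-s}.$$

Thus $disc(P)\ge\alpha$ is equivalent to $support(P)\le s/c$, that is, to $confidence(R_P)\ge c$. Equivalent conditions have the same minimal sets. $\square$

In the excluded case $s=n$, every rule has confidence $1$, and only the empty premise is representative.

## 5 Conclusions

For every fixed $c\in(0,1]$, the NP-hardness of finding a shortest representative rule follows from identity (1). Once each counterexample is repeated $\lceil1/c\rceil$ times against a single supporting object, every rule that reaches confidence $c$ is exact. Choosing its premise is then the same as choosing a vertex cover.
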